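\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\conv}{\operatorname{conv}}

\title[Completeness of PAC-Bayes bounds]{Completeness of PAC-Bayes bounds and of online-to-PAC conversions}
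\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  A converse to the PAC-Bayes theorem is proved. Let $B$ be any generalization bound that depends only on the posterior and holds, simultaneously over all posteriors, for every loss with values in $[0,1]$. We construct a prior whose PAC-Bayes bound is at most a universal constant times $B\log(e/B)$ and, on finite hypothesis spaces, an online learner whose average regret is at most a universal constant times $B\sqrt{\log(e/B)}$. One explicit example shows that both factors are sharp. The construction of the prior also yields that a family of posteriors generalizes uniformly if and only if it is relatively weakly compact.
\end{abstract}

\maketitle

\section{Introduction}

PAC-Bayes bounds are among the principal tools for certifying that a learning algorithm generalizes. They control the gap between the true and the empirical risk of a randomized predictor, which is described by a probability measure on the hypotheses called the posterior. Since they hold for all posteriors at once and require nothing of the loss except boundedness, they apply to any training procedure. Originating in \cite{STW97,McA99}, they have led, for instance, to non-vacuous certificates for deep neural networks \cite{DR17}; we refer to \cite{Cat07,Alq24} for introductions.

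The classical bounds \cite{McA99,See02,Cat07} start from a prior $\mu$ and charge a posterior $\nu$ roughly $\sqrt{\KL(\nu\|\mu)/n}$, where $n$ is the sample size. Later work replaced the Kullback--Leibler divergence by other divergences, see e.g.\ \cite{BGLR16,AG18}. Divergences of root-logarithmic growth appeared in online learning \cite{NBC21,ZCP22} and in information-theoretic bounds \cite{CR23}. Kuzborskij et al.\ \cite{KJW24} used one of them to show that the Kullback--Leibler divergence can be strictly improved, and they raised the problem of identifying the optimal rates. In another direction, Lugosi and Neu \cite{LN23} showed that the regret guarantee of any online learner can be converted into a bound for all posteriors, which recovers many PAC-Bayes bounds as special cases.

Much less is known about how far such improvements can go. The available optimality results concern a given prior or a given form of bound, such as the Occam bound \cite{Lan05}, the generic PAC-Bayes theorem \cite{FBBT21,PCMG25} or quantile regret \cite{NBC21}, or they treat two hypotheses only \cite{Koo13}. Livni and Moran \cite{LM20} exhibit a class on which PAC-Bayes bounds lose to the Vapnik--Chervonenkis bound, but the latter exploits the structure of the loss. None of these results excludes that a bound of a completely different form, with the same input and the same range of validity but without any prior, is far smaller than every PAC-Bayes bound and every online-to-PAC bound.

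We settle the optimality problem in this prior-free form. Write $G(w)$ for the generalization gap of a hypothesis $w$, and call an arbitrary function $B$ of the posterior \emph{valid} if
\begin{equation*}
  \PP\Big(\int G\dd\nu\le B(\nu)\ \text{ for all posteriors }\nu\Big)\ge 1-\delta
\end{equation*}
for every data distribution and every loss with values in $[0,1]$. We determine, up to universal constants, the largest factor by which a valid bound can outperform each of the two frameworks.

Our first contribution is a \emph{completeness theorem for PAC-Bayes bounds}, see Theorem~\ref{thm: main}. For every valid $B$, on any measurable hypothesis space, there is one prior whose root-logarithmic PAC-Bayes bound is at most $CB\log(e/B)$ at every posterior. The logarithm cannot be removed: there are families of posteriors with a valid bound of order $1/\sqrt n$ for which no prior certifies less than order $(\log n)/\sqrt n$. We also locate the source of this loss. Up to constants, PAC-Bayes bounds achieve exactly what can be achieved by using the law of each $G(w)$ and ignoring that all hypotheses share one sample.

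Our second contribution is a \emph{completeness theorem for online-to-PAC conversions}, see Theorem~\ref{thm: online}. On a finite hypothesis space of any size, every valid $B$ gives rise to an online learner with average regret at most $CB\sqrt{\log(e/B)}$ against every comparator, and this factor is sharp as well. Hence a guarantee for independent data implies a nearly equal guarantee for adversarial data, and online-to-PAC bounds lie strictly between PAC-Bayes bounds and valid bounds. Both theorems rest on one inequality, Proposition~\ref{prop: tree}, which turns a martingale of posteriors into a learning problem with independent data.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: PAC-Bayes} treats PAC-Bayes bounds and Section~\ref{sec: online} online-to-PAC conversions. In Section~\ref{sec: compact} we let the sample size tend to infinity and characterize uniform generalization by weak compactness. Appendix~\ref{sec: appendix} collects the required estimates on random walks.

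\section{Completeness of PAC-Bayes Bounds}\label{sec: PAC-Bayes}

This section shows how to extract a prior from a generalization bound and what is lost in doing so. We begin by fixing the setting.

\subsection{Essentials on Generalization Bounds}

Throughout, $n\in\N$ and $\delta\in(0,1/20]$, and $c,C>0$ denote universal constants that may change from line to line. The inequalities of Hoeffding, Azuma and McDiarmid and the symmetrization inequality are used in their standard forms, see \cite{BLM13}.

Let $W$ be a nonempty measurable space of hypotheses and $\cP(W)$ the set of probability measures on $W$. For a finite signed measure $\kappa$ we write $\kappa_+$ for its positive part, $\|\kappa\|$ for its total variation norm, and $\langle\kappa,h\rangle:=\int h\dd\kappa$. The measure $\nu_1\vee\dots\vee\nu_N$ is obtained by taking the maximum of the densities with respect to a common dominating measure. For $\nu,\mu\in\cP(W)$ we set $\frac{\d\nu}{\d\mu}:=\infty$ on the singular part of $\nu$. Then, for $\tau>0$,
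\begin{equation}\label{eq: tails}
  \tfrac12\,\nu\Big(\frac{\d\nu}{\d\mu}>2\tau\Big)\le\|(\nu-\tau\mu)_+\|\le\nu\Big(\frac{\d\nu}{\d\mu}>\tau\Big).
\end{equation}

A \emph{learning problem} consists of i.i.d.\ random variables $Z_1,\dots,Z_n$ with values in a measurable space $\mathcal Z$ and a jointly measurable loss $\ell\colon W\times\mathcal Z\to[0,1]$. Its \emph{generalization gap} is the random field
\begin{equation*}
  G(w):=\E\,\ell(w,Z_1)-\frac1n\sum_{t=1}^n\ell(w,Z_t),\quad w\in W.
\end{equation*}

\begin{definition}
  A function $B\colon\cP(W)\to[0,1]$ is \emph{valid} if, for every learning problem, there is an event of probability at least $1-\delta$ on which
  \begin{equation*}
    \langle\nu,G\rangle\le B(\nu)\quad\text{for all }\nu\in\cP(W).
  \end{equation*}
  It is \emph{marginally valid} if the same holds for every jointly measurable $[-1,1]$-valued random field $G$ on $W$ such that each $G(w)$ has the law of $\E Y_1-\frac1n\sum_{t=1}^nY_t$ for some i.i.d.\ $[0,1]$-valued $Y_1,\dots,Y_n$, whose law may depend on $w$.
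\end{definition}

No regularity of $B$ is assumed, and the restriction $B\le1$ is harmless because $G\le 1$. Every marginally valid function is valid.

\begin{example}
  The usual proof of a PAC-Bayes bound estimates a moment of $G(w)$ for each fixed $w$, integrates over the prior, applies Markov's inequality, and concludes with a deterministic change of measure. Such a proof sees only the law of each $G(w)$. It therefore yields a marginally valid bound, whichever prior and divergence it uses.
\end{example}

For a nonempty family $\cM\subseteq\cP(W)$ we define the \emph{worst-case expected gap}
\begin{equation*}
  g_n(\cM):=\sup\,\E\max_{\nu\in\cM'}\langle\nu,G\rangle,
\end{equation*}
where the supremum runs over all learning problems and all nonempty finite $\cM'\subseteq\cM$. It does not change if $\cM$ is replaced by its convex hull $\conv\cM$ or by its closure in $\|\cdot\|$.

All proofs use the scales
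\begin{equation*}
  m:=\lfloor\log_4n\rfloor,\qquad N_k:=16^{4^k},\qquad \beta_k:=\frac{2^k}{\sqrt n},\qquad k\ge 0,
\end{equation*}
so that $N_{k+1}=N_k^4$ and $\frac12<\beta_m\le1$. For $0\le j\le m$ and $s\in[0,\infty]$ one has
\begin{equation}\label{eq: layers}
  \sqrt{n\wedge\log(e+s)}\le C\Big(2^j+\sum_{k=j}^m2^k\one_{\{s>N_{k+3}\}}\Big).
\end{equation}
This is clear if $s\le N_{j+3}$. Otherwise, let $k\le m$ be maximal with $s>N_{k+3}$, and use $s\le N_{k+4}$ if $k<m$ and $\sqrt n<2^{m+1}$ if $k=m$.

\subsection{Main Completeness Theorem}

For $\mu,\nu\in\cP(W)$ let
\begin{equation*}
  \Delta_n(\nu\|\mu):=\frac1{\sqrt n}\int\sqrt{n\wedge\log\Big(e+\frac{\d\nu}{\d\mu}\Big)}\dd\nu,
  \qquad
  B_\mu(\nu):=1\wedge\bigg(\Delta_n(\nu\|\mu)+2\sqrt{\frac{\log(1/\delta)}n}\bigg).
\end{equation*}
We call $B_\mu$ the \emph{PAC-Bayes bound with prior $\mu$}. Jensen's inequality gives $\Delta_n(\nu\|\mu)\le\sqrt{(\KL(\nu\|\mu)+2)/n}$, so $B_\mu$ is, up to a constant, never worse than the classical square-root bound.

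\begin{theorem}[Completeness of PAC-Bayes Bounds]\label{thm: main}
  There are universal constants $c,C>0$ such that the following statements hold.
  \begin{enumerate}
    \item[(i)] For every $\mu\in\cP(W)$, the bound $B_\mu$ is marginally valid (Proposition~\ref{prop: change}).

    \item[(ii)] If $B$ is marginally valid, then there is $\mu\in\cP(W)$ with $B_\mu(\nu)\le CB(\nu)$ for all $\nu\in\cP(W)$ (Proposition~\ref{prop: marginal}).

    \item[(iii)] If $B$ is valid, then there is $\mu\in\cP(W)$ with
    \begin{equation*}
      B_\mu(\nu)\le CB(\nu)\log\frac e{B(\nu)}\quad\text{for all }\nu\in\cP(W)
    \end{equation*}
    (Proposition~\ref{prop: valid}).

    \item[(iv)] If $\sqrt{\log(1/\delta)/n}\le\beta\le1$, then there are a finite space $W$, a finite family $\cM\subseteq\cP(W)$ and a valid $B$ with $B\le C\beta$ on $\cM$ such that every marginally valid $B'$, and in particular every $B_\mu$, satisfies
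    \begin{equation*}
      \max_{\nu\in\cM}B'(\nu)\ge c\beta\log\frac e\beta
    \end{equation*}
    (Proposition~\ref{prop: example} and the paragraph following its proof).
  \end{enumerate}
\end{theorem}

\begin{remark}
  The prior in (ii) and (iii) depends on $B$ and $n$, but neither on the learning problem nor on the posterior. The theorem concerns bounds that see the data only through the posterior. A bound on the gap that also uses the empirical risk, such as that of \cite{See02}, is covered through its supremum over the empirical risk, and we make no claim about its fast-rate regime. Bounds tailored to a particular loss or algorithm are not covered.
\end{remark}

\subsection{Bounds Obtained from a Prior}

Part~(i) is a variant of known results, see \cite{CR23,KJW24}. We include the short proof because the truncation at level $n$ is needed below.

\begin{proposition}\label{prop: change}
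  Let $\mu\in\cP(W)$ and $a\ge0$, and let $X\le a$ be a bounded, jointly measurable random field on $W$ with $\PP(X(w)>x)\le e^{-x^2}$ for all $w\in W$ and $x\ge0$. Then there is a random variable $H\ge0$ with $\E H\le2$ such that
  \begin{equation*}
    \langle\nu,X\rangle\le\int\Big(a\wedge\sqrt{\log^+\tfrac{\d\nu}{\d\mu}}\Big)\dd\nu+1+\sqrt{\log(1+H)}\quad\text{for all }\nu\in\cP(W).
  \end{equation*}
  In particular, $B_\mu$ is marginally valid.
\end{proposition}

\begin{proof}
  Set $Y:=(X-1)_+$ and $H:=\int e^{Y^2}\dd\mu$. Then $\E H\le1+\int_0^\infty2ye^{y^2-(y+1)^2}\dd y\le2$. With $f:=\frac{\d\nu}{\d\mu}$ we have $Y^2\le\log^+f+\log(1+e^{Y^2}/f)$ $\nu$-a.e., and hence
  \begin{equation*}
    X\le\big(a\wedge\sqrt{\log^+f}\big)+1+\sqrt{\log(1+e^{Y^2}/f)}.
  \end{equation*}
  The first claim follows by integration, since $s\mapsto\sqrt{\log(1+s)}$ is concave and increasing and $\int e^{Y^2}/f\dd\nu\le H$.

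  By Hoeffding's inequality, this applies to $X=\sqrt{2n}\,G$ and $a=\sqrt{2n}$. On the event $\{H\le2/\delta\}$, which has probability at least $1-\delta$, we obtain for all $\nu$ that
  \begin{equation*}
    \langle\nu,G\rangle\le\Delta_n(\nu\|\mu)+\frac{1+\sqrt{\log(3/\delta)}}{\sqrt{2n}}\le\Delta_n(\nu\|\mu)+2\sqrt{\frac{\log(1/\delta)}n}.\qedhere
  \end{equation*}
\end{proof}

\subsection{Level Sets and Dominating Measures}

To prove the converse statements, we decompose a bound into its level sets and construct a measure that nearly dominates each of them.

\begin{proposition}\label{prop: levels}
  Let $B$ be valid and set $\cM_j:=\{\nu\in\cP(W):B(\nu)\le\beta_j\}$ for $0\le j\le m$.
  \begin{enumerate}
    \item[(i)] For all $\nu\in\cP(W)$ we have $B(\nu)\ge c\big(1\wedge\sqrt{\log(1/\delta)/n}\big)$ and $B(\nu)\ge\beta_0/6$.
    \item[(ii)] If $\cM_j\neq\emptyset$, then $g_n(\cM_j)\le2\beta_j$.
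    \item[(iii)] If $j$ is the least index with $\nu\in\cM_j$, then $\beta_j\le6B(\nu)$ and $m-j+1\le2\log(e/B(\nu))$. If $\nu\notin\cM_m$, then $B(\nu)>\frac12$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Let the $Z_t$ be uniform random signs and $\ell(w,z):=(1-z)/2$, so that $G\equiv S_n/(2n)$ with $S_n:=\sum_{t=1}^nZ_t$. Let $r\le n$ be the largest integer with $16^{-r}>\delta$. Then $r\ge1$ and $r\ge n\wedge\frac12\log_{16}(1/\delta)$. By Proposition~\ref{prop: walks}~(i), $G\ge\sqrt{r/(32n)}$ with probability greater than $\delta$, so $B(\nu)\ge\sqrt{r/(32n)}$.

  (ii) For a finite $\cM'\subseteq\cM_j$, the variable $Y:=\max_{\nu\in\cM'}\langle\nu,G\rangle$ changes by at most $1/n$ if one observation is changed. McDiarmid's inequality gives $\PP(Y\le\E Y-\beta_0)\le e^{-2}$, whereas $\PP(Y\le\beta_j)\ge1-\delta$. Thus $\E Y\le\beta_j+\beta_0$.

  (iii) The first inequality follows from (i) if $j=0$ and from $B(\nu)>\beta_{j-1}$ otherwise. The second follows from $B(\nu)\le\beta_j\le2^{j-m}$, and the last claim from $\beta_m>\frac12$.
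\end{proof}

Since $B(\nu)>\frac12$ outside $\cM_m$, all upper bounds that we state in terms of $B(\nu)$ are trivial there. We therefore only consider $\nu\in\cM_m$, and empty level sets are skipped without further mention.

\medskip

Let $\Pi(\cM)$ be the set of finitely supported probability measures on $\cM$. For $\pi\in\Pi(\cM)$ and independent $\nu_1,\nu_2,\ldots$ with law $\pi$ we set
\begin{equation*}
  \bar\nu_\pi:=\E\nu_1\qquad\text{and}\qquad F_N(\pi):=\frac1N\,\E\|\nu_1\vee\dots\vee\nu_N\|.
\end{equation*}
Thus $F_N(\pi)$ is close to $1$ if $N$ random members of $\cM$ are nearly mutually singular, and it is small if they overlap strongly. The next result converts overlap on average into uniform domination.

\begin{proposition}\label{prop: dominate}
  Let $\emptyset\ne\cM\subseteq\cP(W)$, and let $(c_k,K_k)\in[0,\infty)\times\N$ be finitely many pairs such that $J(\pi):=\sum_kc_kF_{K_k}(\pi)\le a$ for all $\pi\in\Pi(\cM)$. Then, for every $\eta>0$, there is $\mu\in\conv\cM$ with
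  \begin{equation*}
    \sum_kc_k\|(\nu-K_k\mu)_+\|\le a+\eta\quad\text{for all }\nu\in\cM.
  \end{equation*}
\end{proposition}

\begin{proof}
  Set $D:=1+4\sum_kc_kK_k^2$ and $s_0:=1\wedge(\eta/D)$, and choose $\pi$ with $J(\pi)\ge\sup J-\eta s_0/2$. We claim that $\mu:=\bar\nu_\pi$ has the required property.

  Fix $\nu\in\cM$ and let $\pi_s:=(1-s)\pi+s\delta_\nu$, where $\delta_\nu$ is the Dirac measure at $\nu$. The quantity $F_N(\pi_s)$ is the integral of a $[0,1]$-valued function against $\pi_s^{\otimes N}$. Hence it is a polynomial in $s$ whose second derivative is bounded in absolute value by $4N^2$ on $[0,1]$. Taylor's formula at $s=s_0$ yields
  \begin{equation*}
    \frac{\d}{\d s}J(\pi_s)\Big|_{s=0}\le\frac\eta2+\frac{Ds_0}2\le\eta.
  \end{equation*}
  Let $\Lambda_i:=\nu_1\vee\dots\vee\nu_i$ and $\Lambda_0:=0$. By symmetry in the $N$ arguments,
  \begin{equation*}
    \frac{\d}{\d s}F_N(\pi_s)\Big|_{s=0}=\E\|\nu\vee\Lambda_{N-1}\|-\E\|\Lambda_N\|=\E\|(\nu-\Lambda_{N-1})_+\|-\E\|(\nu_N-\Lambda_{N-1})_+\|.
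  \end{equation*}
  By Jensen's inequality and $\E\Lambda_{N-1}\le N\mu$, the first term on the right is at least $\|(\nu-N\mu)_+\|$. The numbers $\E\|(\nu_i-\Lambda_{i-1})_+\|$, $1\le i\le N$, are non-increasing and sum to $NF_N(\pi)$, so the second term is at most $F_N(\pi)$. Taking $N=K_k$ and summing over $k$, we get $\sum_kc_k\|(\nu-K_k\mu)_+\|\le J(\pi)+\eta$.
\end{proof}

\begin{remark}
  Taking the barycenter of an optimal mixture is the device behind the redundancy--capacity theorem, see \cite{Kem74}. A qualitative relative of Proposition~\ref{prop: dominate}, in which the absence of many disjoint heavy sets yields a dominating measure, is used for families of data distributions in \cite{BSR26}.
\end{remark}

\subsection{Marginally Valid Bounds}

If the gaps of different hypotheses may be coupled freely, they can be aligned with the density of a random posterior. This leads to a converse without any logarithmic loss.

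\begin{proposition}\label{prop: marginal}
  If $B$ is marginally valid, then there is $\mu\in\cP(W)$ with $B_\mu\le CB$.
\end{proposition}

\begin{proof}
  Fix $0\le j\le m$ and $\pi\in\Pi(\cM_j)$.

  Step~1: We show that, with $\pi$-probability at least $\frac12$,
  \begin{equation}\label{eq: half}
    \sum_{k=0}^m2^k\|(\nu-N_k\bar\nu_\pi)_+\|\le36\cdot2^j.
  \end{equation}
  For $\nu$ in the support of $\pi$ choose densities $f_\nu:=\d\nu/\d\bar\nu_\pi$ such that $\int f_\nu(w)\dd\pi(\nu)=1$ for every $w$. Let $\nu$ have law $\pi$, let $V$ be independent and uniform on $(0,1)$, and set
  \begin{equation*}
    U(w):=\pi\{\nu':f_{\nu'}(w)>f_\nu(w)\}+V\,\pi\{\nu':f_{\nu'}(w)=f_\nu(w)\}.
  \end{equation*}
  Each $U(w)$ is uniform on $(0,1)$, and $U(w)\le1/f_\nu(w)$ by Markov's inequality. With $S_n$ a sum of $n$ independent uniform signs, define
  \begin{equation*}
    G(w):=\frac1{2n}\max\{s:\PP(S_n\ge s)\ge U(w)\}.
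  \end{equation*}
  Each $G(w)$ has the law of $S_n/(2n)$, so marginal validity gives $\langle\nu,G\rangle\le\beta_j$ with probability at least $1-\delta$.

  If $f_\nu(w)>N_k$ and $k\le m$, then $G(w)\ge2^k/\sqrt{32n}$ by Proposition~\ref{prop: walks}~(i) with $r=4^k$. Consequently,
  \begin{equation*}
    \langle\nu,G_+\rangle\ge\frac1{12\sqrt n}\sum_{k=0}^m2^k\nu(f_\nu>N_k).
  \end{equation*}
  If $G(w)<0$, then $U(w)>\frac12$ and thus $f_\nu(w)<2$. Hence $\E\langle\nu,G_-\rangle\le2\,\E\langle\bar\nu_\pi,G_-\rangle\le1/(2\sqrt n)$, and $\langle\nu,G_-\rangle\le2/\sqrt n$ with probability at least $\frac34$. Altogether, $\sum_{k\le m}2^k\nu(f_\nu>N_k)\le12(2^j+2)$ with probability at least $\frac12$. By \eqref{eq: tails}, this implies \eqref{eq: half}.

  Step~2: Remove the measures satisfying \eqref{eq: half}, condition $\pi$ on the remaining ones, and repeat. This splits the support of $\pi$ into finitely many groups, the $i$-th of which has $\pi$-mass at most $2^{1-i}$ and satisfies \eqref{eq: half} with some $\lambda_i\in\cP(W)$ in place of $\bar\nu_\pi$. Let $i(\nu)$ denote the group of $\nu$. For independent $\nu_1,\dots,\nu_N$ with law $\pi$ and $I:=\{i(\nu_1),\dots,i(\nu_N)\}$ we have
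  \begin{equation*}
    \nu_1\vee\dots\vee\nu_N\le N_k\sum_{i\in I}\lambda_i+\sum_{l=1}^N(\nu_l-N_k\lambda_{i(\nu_l)})_+
    \quad\text{and}\quad
    \E|I|\le\sum_{i\ge1}\big(1\wedge N2^{1-i}\big)\le4\sqrt N.
  \end{equation*}
  With $N=N_{k+1}=N_k^4$ it follows that
  \begin{equation*}
    \sum_{k=0}^m2^kF_{N_{k+1}}(\pi)\le36\cdot2^j+\sum_{k\ge0}\frac{4\cdot2^k}{N_k}\le37\cdot2^j.
  \end{equation*}

  Step~3: As $\pi$ was arbitrary, Proposition~\ref{prop: dominate} provides $\mu_j$ with $\sum_{k\le m}2^k\|(\nu-N_{k+1}\mu_j)_+\|\le38\cdot2^j$ for all $\nu\in\cM_j$. Choose $\mu\in\cP(W)$ with $\mu\ge\sum_j2^{-j-1}\mu_j$. Since $2^{j+2}N_{k+1}\le N_{k+3}$ for $k\ge j$, \eqref{eq: tails} gives
  \begin{equation*}
    \sum_{k=j}^m2^k\,\nu\Big(\frac{\d\nu}{\d\mu}>N_{k+3}\Big)\le76\cdot2^j,\quad\nu\in\cM_j.
  \end{equation*}
  By \eqref{eq: layers}, $\Delta_n(\nu\|\mu)\le C\beta_j$ on $\cM_j$, and Proposition~\ref{prop: levels}~(i) and~(iii) complete the proof.
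\end{proof}

\begin{remark}
  Proposition~\ref{prop: marginal} is in the spirit of the description of the admissible ways to merge arbitrarily dependent $p$-values in \cite{VWW22}.
\end{remark}

\subsection{General Valid Bounds}

The coupling of the preceding proof need not come from a common sample. The following inequality describes what a common sample can still achieve: it collects gains at several scales, provided that the scales are revealed in increasing order.

\begin{proposition}\label{prop: tree}
  Let $(\nu_k)_{k=-1}^m$ be a martingale on a finite filtered probability space with values in $\conv\cM$. Then
  \begin{equation*}
    \sum_{k=0}^m2^k\,\E\,\nu_k\Big(\frac{\d\nu_k}{\d\nu_{k-1}}>N_{k+1}\Big)\le20\sqrt n\,g_n(\cM)+1.
  \end{equation*}
\end{proposition}

\begin{proof}
  Let $(\cF_k)_{k=-1}^m$ be the filtration. Choose densities $h_m$ of the finitely many values of $\nu_m$ with respect to a common measure, and let $h_k(w):=\E[h_m(w)\mid\cF_k]$, which is a density of $\nu_k$. With $A_k:=\{h_k>N_{k+1}h_{k-1}\}$, the left-hand side equals $\Sigma:=\sum_k2^k\E\nu_k(A_k)$. Markov's inequality gives
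  \begin{equation}\label{eq: rare}
    \PP(w\in A_k\mid\cF_{k-1})\le\frac1{N_{k+1}}\quad\text{for every }w\in W.
  \end{equation}

  Step~1: We build a random learning problem. Consider the tree whose root has depth $-1$ and in which every node of depth $k-1$ has $N_k$ children, $0\le k\le m$. The number $T_k$ of nodes with depth between $0$ and $k$ satisfies $T_k\le2N_0\cdots N_k\le N_k^{4/3}$. Label the root with a random atom of $\cF_{-1}$, drawn according to the underlying probability measure. Recursively, label the nodes of depth $k$ independently with atoms of $\cF_k$, each drawn from the conditional law given the label of its parent. The label of a node $u$ of depth $k\ge0$ determines values $\nu_u$ and $A_u$ of $\nu_k$ and $A_k$.

  For $w\in W$ let $u(w)$ be a deepest node with $w\in A_u$, where ties are broken by a fixed order. An observation $z=(z_u)$ consists of independent uniform signs, one for each node. We set $\ell(w,z):=(1-z_{u(w)})/2$, and $\ell(w,z):=\frac12$ if $w$ lies in no $A_u$. The sample is independent of the labels. If $S_u$ denotes the sum of the $n$ signs observed at $u$, then $G=X/(2n)$, where $X(w):=S_{u(w)}$, and $X(w):=0$ if $u(w)$ is undefined.

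  Starting at the root, let $u_k$ be the child of $u_{k-1}$ with the largest value of $S_u$, again with ties broken by the fixed order. The path $u_0,\dots,u_m$ depends only on the sample. For fixed labels, $\nu_{u_m}$ ranges over a finite subset of $\conv\cM$, and therefore
  \begin{equation}\label{eq: tree upper}
    \E\langle\nu_{u_m},X\rangle\le2n\,g_n(\cM).
  \end{equation}

  Step~2: Define $Y$ in the same way as $X$, but using only the nodes of the path. Conditionally on the sample, the labels along the path have the law of the original sequence of atoms. Moreover, $S_{u_k}$ is distributed as the maximum of $N_k$ independent walks, so $\E S_{u_k}\ge2^k\sqrt n/5$ by Proposition~\ref{prop: walks}~(ii). Hence
  \begin{equation*}
    \E\langle\nu_{u_m},Y\rangle=\sum_{k=0}^m\E[S_{u_k}]\;\E\,\nu_m\Big(A_k\setminus\bigcup_{i>k}A_i\Big)\ge\frac{\sqrt n}{10}\sum_{k=0}^m2^k\,\E\nu_m(A_k)=\frac{\sqrt n}{10}\,\Sigma.
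  \end{equation*}
  Here we used that a sum of distinct powers of two is at most twice its largest term, and that $A_k$ is determined by $\cF_k$.

  Step~3: Let $S_k^*$ be the maximum of $|S_u|$ over the nodes with depth between $0$ and $k$, so that $\E S_k^*\le\sqrt{T_kn}$. If $X(w)\ne Y(w)$, then $u(w)$ is a node off the path, of depth $k$ say, and $|X(w)-Y(w)|\le2S_k^*$. Now condition on the sample and fix a node $u$ of depth $k$ off the path. Neither the parent of $u$ nor $u_m$ belongs to the subtree rooted at $u$. Conditioning further on all labels outside this subtree, \eqref{eq: rare} and Fubini's theorem show that $\nu_{u_m}(A_u)$ has conditional expectation at most $1/N_{k+1}$. Thus
  \begin{equation*}
    \E\langle\nu_{u_m},|X-Y|\rangle\le\sum_{k=0}^m2\sqrt{T_kn}\,\frac{T_k}{N_{k+1}}\le2\sqrt n\sum_{k\ge0}N_k^{-2}\le\frac{\sqrt n}{10}.
  \end{equation*}
  Together with Step~2 and \eqref{eq: tree upper}, this gives $\frac{\sqrt n}{10}(\Sigma-1)\le2n\,g_n(\cM)$.
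\end{proof}

For part~(iii) of Theorem~\ref{thm: main} one scale at a time suffices. The full strength of Proposition~\ref{prop: tree} is needed in Section~\ref{sec: online}.

\begin{proposition}\label{prop: valid}
  If $B$ is valid, then there is $\mu\in\cP(W)$ such that, for all $\nu\in\cP(W)$,
  \begin{equation*}
    B_\mu(\nu)\le CB(\nu)\log\frac e{B(\nu)}
    \qquad\text{and}\qquad
    \sup_{0<t\le n}\sqrt{\frac tn}\;\nu\Big(\log\frac{\d\nu}{\d\mu}>t\Big)\le CB(\nu).
  \end{equation*}
\end{proposition}

\begin{proof}
  Fix $0\le j\le k\le m$ and $\pi\in\Pi(\cM_j)$, and let $\nu$ have law $\pi$. Apply Proposition~\ref{prop: tree} to the martingale that equals $\bar\nu_\pi$ before time $k$ and $\nu$ from time $k$ on. By Proposition~\ref{prop: levels}~(ii) and \eqref{eq: tails},
  \begin{equation*}
    \E\|(\nu-N_{k+1}\bar\nu_\pi)_+\|\le41\cdot2^{j-k}.
  \end{equation*}
  Since $\nu_1\vee\dots\vee\nu_N\le N_{k+1}\bar\nu_\pi+\sum_{l\le N}(\nu_l-N_{k+1}\bar\nu_\pi)_+$, we get $F_{N_{k+2}}(\pi)\le42\cdot2^{j-k}$. Proposition~\ref{prop: dominate} therefore provides $\mu_{j,k}\in\cP(W)$ with $\|(\nu-N_{k+2}\mu_{j,k})_+\|\le43\cdot2^{j-k}$ for all $\nu\in\cM_j$.

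  Choose $\mu\in\cP(W)$ with $\mu\ge\sum_{j\le k}2^{-j-k-2}\mu_{j,k}$. As $2^{j+k+3}N_{k+2}\le N_{k+3}$ for $j\le k$, \eqref{eq: tails} yields
  \begin{equation}\label{eq: weak type}
    \nu\Big(\frac{\d\nu}{\d\mu}>N_{k+3}\Big)\le86\cdot2^{j-k},\qquad\nu\in\cM_j,\quad0\le k\le m,
  \end{equation}
  the case $k<j$ being trivial. By \eqref{eq: layers}, $\Delta_n(\nu\|\mu)\le C(m-j+1)\beta_j$ on $\cM_j$, and the first claim follows from Proposition~\ref{prop: levels}~(i) and~(iii).

  For $t<\log N_3$, the second claim follows from $B\ge\beta_0/6$. For $\log N_3\le t\le n$, let $k$ be maximal with $\log N_{k+3}\le t$. Then $k\le m$ and $\sqrt t\le C2^k$, so \eqref{eq: weak type} and Proposition~\ref{prop: levels}~(iii) apply.
\end{proof}

\begin{remark}
  The second estimate loses no logarithm. For a Dirac posterior on a countable space it reads $n\wedge\log(1/\mu(\{w\}))\le CnB(\delta_w)^2$, which is a converse to the Occam bound. As a weak-type estimate after a change of density, it resembles Nikishin's factorization theorem \cite{Nik70}. The greedy descent along a tree in Proposition~\ref{prop: tree} is familiar from lower bounds for Gaussian processes, see \cite{Tal14}.
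\end{remark}

\subsection{A Valid Bound that Outperforms Every Prior}\label{subsec: example}

We now construct posteriors for which a prior has to pay at every scale, whereas a common sample cannot exploit all scales at once.

Fix $0\le j\le m$ and set $L:=m-j+1$. Let $\F$ be the field with $N_m$ elements and $W:=\{j,\dots,m\}\times\F^2$. For $j\le k\le m$ choose $H_k\subseteq\F$ with $N_m/N_k$ elements and define
\begin{equation*}
  D_{k,\theta}:=\{(k,a,b):a\theta+b\in H_k\},\quad\theta\in\F.
\end{equation*}
Let $\lambda_k$ and $\nu_{k,\theta}$ be the uniform distributions on $\{k\}\times\F^2$ and on $D_{k,\theta}$, respectively. Under $\lambda_k$ the sets $D_{k,\theta}$, $\theta\in\F$, have probability $1/N_k$ and are pairwise independent, because $(a,b)\mapsto(a\theta+b,a\theta'+b)$ is a bijection for $\theta\ne\theta'$. Finally, set
\begin{equation*}
  p_k:=\frac{2^{-k}}{\sum_{i=j}^m2^{-i}}\in[2^{j-k-1},2^{j-k}],\qquad
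  \nu_\theta:=\sum_{k=j}^mp_k\nu_{k,\theta},\qquad
  \cM^*:=\{\nu_\theta:\theta\in\F\}.
\end{equation*}

\begin{proposition}\label{prop: example}
  We have $g_n(\cM^*)\le42\beta_j$, whereas $\max_{\nu\in\cM^*}\Delta_n(\nu\|\mu)\ge L\beta_j/8$ for every $\mu\in\cP(W)$.
\end{proposition}

\begin{proof}
  Step~1: Let $x\in[0,1]^W$ and $y_k(\theta):=\langle\nu_{k,\theta}-\lambda_k,x\rangle\in[-1,1]$. By pairwise independence, the functions $N_k\one_{D_{k,\theta}}-1$, $\theta\in\F$, are orthogonal in $L^2(\lambda_k)$ with squared norm $N_k-1$. Bessel's inequality gives $\sum_\theta y_k(\theta)^2\le N_k$. Put $\lambda:=\sum_kp_k\lambda_k$. For every $I\subseteq\F$ with $s\ge1$ elements, Minkowski's inequality yields
  \begin{equation}\label{eq: profile}
    \Big(\frac1s\sum_{\theta\in I}\langle\nu_\theta-\lambda,x\rangle^2\Big)^{1/2}\le\sum_{k=j}^mp_k\Big(1\wedge\sqrt{N_k/s}\Big)\le\frac{7\cdot2^j}{\sqrt{\log(es)}}.
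  \end{equation}
  Indeed, the indices with $N_k\le\sqrt s$ contribute at most $s^{-1/4}\le\sqrt{2/\log(es)}$. The other indices satisfy $7\cdot4^k\ge\log(es)$ and hence contribute at most $2^{j+1}\sqrt{7/\log(es)}$.

  Step~2: Consider any learning problem and set $Y_t(\theta):=\langle\nu_\theta-\lambda,\ell(\cdot,Z_t)\rangle$. Since $\E\langle\lambda,G\rangle=0$, symmetrization with independent uniform signs $\epsilon_t$ gives
  \begin{equation*}
    \E\max_\theta\langle\nu_\theta,G\rangle\le\frac2n\,\E\max_\theta\sum_{t=1}^n\epsilon_tY_t(\theta).
  \end{equation*}
  Condition on the sample. Squaring \eqref{eq: profile} and summing over $t$, we see that the $s$-th largest of the numbers $\sum_tY_t(\theta)^2$, $\theta\in\F$, is at most $49\cdot4^jn/\log(es)$. By Hoeffding's inequality and a union bound, for $r\ge2$,
  \begin{equation*}
    \PP\Big(\max_\theta\sum_{t=1}^n\epsilon_tY_t(\theta)>7\cdot2^j\sqrt n\,r\Big)\le\sum_{s\ge1}(es)^{-r^2/2}\le2e^{-r^2/2}.
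  \end{equation*}
  Integrating over $r$, the expected maximum is at most $21\cdot2^j\sqrt n$. Hence $g_n(\cM^*)\le42\beta_j$.

  Step~3: Fix $\mu\in\cP(W)$, let $\theta$ be uniform on $\F$, and write $f_\theta:=\d\nu_\theta/\d\mu$. Let $D'_{k,\theta}$ consist of the points of $D_{k,\theta}$ with $a\ne0$. Then $\nu_\theta(D'_{k,\theta})\ge\frac{15}{16}p_k$. Moreover, $\E\mu(D'_{k,\theta})\le1/N_k$, because $a\theta+b$ is uniform on $\F$ if $a\ne0$. With $\tau_k:=p_kN_k/2$ we obtain
  \begin{equation*}
    \E\,\nu_\theta\big(D'_{k,\theta}\cap\{f_\theta>\tau_k\}\big)\ge\frac{15}{16}p_k-\tau_k\,\E\mu(D'_{k,\theta})\ge\frac{p_k}4.
  \end{equation*}
  We have $\log\tau_k\ge(4^{k+1}-k-2)\log2\ge4^k$ and $n\ge4^k$, and the sets $D'_{k,\theta}$ are disjoint for different $k$. Therefore $\E\Delta_n(\nu_\theta\|\mu)\ge\sum_kp_k2^k/(4\sqrt n)\ge L\beta_j/8$.
\end{proof}

To deduce Theorem~\ref{thm: main}~(iv), choose $j\in\{0,\dots,m\}$ with $\beta_j\le\beta<2\beta_j$. Then $1/\beta<2^L$, so $\log(e/\beta)\le2L$. Let $B:=1\wedge43\beta$ on $\cM^*$ and $B:=1$ elsewhere. By Proposition~\ref{prop: example} and McDiarmid's inequality, $B$ is valid. If $B'$ is marginally valid, then $B'\ge c\Delta_n(\cdot\|\mu)$ for some $\mu$ by Proposition~\ref{prop: marginal}, and thus $\max_{\cM^*}B'\ge c\beta\log(e/\beta)$. This completes the proof of Theorem~\ref{thm: main}.

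\section{Completeness of Online-to-PAC Conversions}\label{sec: online}

We turn to bounds that are derived from online learning. Throughout this section $W$ is finite, but no constant depends on its size.

In round $t=1,\dots,n$ an \emph{online learner} chooses $\rho_t\in\cP(W)$ as a function of the previous loss vectors $x_1,\dots,x_{t-1}\in[0,1]^W$. We call $R\colon\cP(W)\to[0,1]$ a \emph{regret guarantee} if some online learner satisfies
\begin{equation*}
  \frac1n\sum_{t=1}^n\langle\rho_t-\nu,x_t\rangle\le R(\nu)\quad\text{for all }\nu\in\cP(W)\text{ and }x_1,\dots,x_n\in[0,1]^W.
\end{equation*}
The online-to-PAC conversion of \cite{LN23} runs such a learner on $x_t:=(1+\ell(\cdot,Z_t)-\E\ell(\cdot,Z_t))/2$ and applies Azuma's inequality to its cumulative loss. It shows that
\begin{equation*}
  1\wedge\Big(2R+\sqrt{\log(1/\delta)/(2n)}\Big)
\end{equation*}
is valid. The next theorem reverses this conversion at the least possible cost.

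\begin{theorem}[Completeness of Online-to-PAC Conversions]\label{thm: online}
  There are universal constants $c,C>0$ such that the following statements hold.
  \begin{enumerate}
    \item[(i)] If $B$ is valid, then there is a regret guarantee $R$ with
    \begin{equation*}
      R(\nu)\le CB(\nu)\sqrt{\log\frac e{B(\nu)}}\quad\text{for all }\nu\in\cP(W).
    \end{equation*}
    \item[(ii)] For the family $\cM=\cM^*$ of Theorem~\ref{thm: main}~(iv), on which a valid bound is at most $C\beta$, every regret guarantee $R$ satisfies
    \begin{equation*}
      \max_{\nu\in\cM}R(\nu)\ge c\beta\sqrt{\log\frac e\beta}.
    \end{equation*}
  \end{enumerate}
\end{theorem}

We use two known results. First, by \cite{RST15}, for every nonempty compact convex $\cM\subseteq\cP(W)$,
\begin{equation}\label{eq: sequential}
  \inf_{\text{learner}}\ \sup_{x_1,\dots,x_n}\ \max_{\nu\in\cM}\sum_{t=1}^n\langle\rho_t-\nu,x_t\rangle\le2\sup\,\E\max_{\nu\in\cM}\sum_{t=1}^n\epsilon_t\langle\nu,x_t\rangle,
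\end{equation}
where the $\epsilon_t$ are independent uniform signs and the supremum on the right runs over all $[0,1]^W$-valued functions $x_t$ of $\epsilon_1,\dots,\epsilon_{t-1}$. Second, by \cite[Example~3]{NBC21}, for finitely many experts with losses in $[0,1]$ and prior weights $\alpha_j>0$, there is an online learner whose cumulative regret against every expert $j$ is at most
\begin{equation}\label{eq: aggregate}
  2\sqrt{(n+1)(1+\log(1/\alpha_j))}+\sqrt{8n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: online}]
  (i) Fix $0\le j\le m$, set $L:=m-j+1\le n$, and let $\cM$ be the closed convex hull of the level set $\cM_j$. By Proposition~\ref{prop: levels}~(ii), $g_n(\cM)\le2\beta_j$.

  Step~1: Fix functions $x_t$ as on the right-hand side of \eqref{eq: sequential}, and let $\nu^*\in\cM$ be a maximizer, viewed as a function of the signs. Divide the rounds into $L$ consecutive blocks of length at most $T:=\lceil n/L\rceil\le2n/L$. Let $X_l$ be the sum of $\epsilon_tx_t$ over the $l$-th block, and let $\nu_l$, $0\le l\le L$, be the conditional expectation of $\nu^*$ given the signs of the first $l$ blocks. Then
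  \begin{equation*}
    \E\max_{\nu\in\cM}\sum_{t=1}^n\epsilon_t\langle\nu,x_t\rangle=\sum_{l=1}^L\E\langle\nu_l,X_l\rangle.
  \end{equation*}
  Condition on the first $l-1$ blocks. By Azuma's inequality, Proposition~\ref{prop: change} applies to the field $X_l/\sqrt{2T}$ with $a=\sqrt n$ and prior $\nu_{l-1}$. Taking expectations and using $\E\sqrt{\log(1+H)}\le\sqrt{\log3}$ and \eqref{eq: layers}, we obtain
  \begin{equation}\label{eq: block}
    \E\langle\nu_l,X_l\rangle\le C\sqrt{\frac nL}\Big(2^j+\sum_{k=j}^m2^ke_{k,l}\Big),\qquad
    e_{k,l}:=\E\,\nu_l\Big(\frac{\d\nu_l}{\d\nu_{l-1}}>N_{k+1}\Big).
  \end{equation}

  Step~2: The $L\times L$ array $(e_{k,l})$ is covered by $2L-1$ diagonals $\{k-l=s\}$, and along each of them the scale increases with time. For fixed $s$, apply Proposition~\ref{prop: tree} to the martingale $(\nu_{0\vee((k-s)\wedge L)})_{k=-1}^m$. This gives
  \begin{equation*}
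    \sum_{k-l=s}2^ke_{k,l}\le20\sqrt n\,g_n(\cM)+1\le41\cdot2^j.
  \end{equation*}
  Summing \eqref{eq: block} over $l$, the right-hand side of \eqref{eq: sequential} is therefore at most $C\sqrt{n/L}\cdot L2^j$. Hence there is a learner whose average regret against all $\nu\in\cM_j$ is at most $C\beta_j\sqrt{m-j+1}$.

  Step~3: Treat the learners obtained for $j=0,\dots,m$ as experts with weights $\alpha_j\ge2^{-j-1}$. By \eqref{eq: aggregate}, combining them increases the average regret against $\cM_j$ by at most $C\sqrt{(j+1)/n}\le C\beta_j$. The claim now follows from Proposition~\ref{prop: levels}~(iii).

  \medskip
  (ii) We use the notation of Subsection~\ref{subsec: example} and run a knockout tournament from large to small scales. Set $T:=\lfloor n/L\rfloor\ge n/(2L)$ and $m':=m-\lceil\log_4L\rceil$. There are at least $L/2$ indices $k$ with $j\le k\le m'$, and all of them satisfy $4^k\le T$. Let $q_k:=2^{4^k}$ and $Q_k:=q_j\cdots q_k$, and note that $Q_k\le N_k^{1/3}\le N_k/2$.

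  The losses are generated in phases $k=m',m'-1,\dots,j$ of $T$ rounds each. Phase $k$ starts with a list of $Q_k$ distinct elements of $\F$, the first list being arbitrary. For $\theta$ in the list, let $P_\theta$ be the part of $D_{k,\theta}$ that is not covered by the sets $D_{k,\theta'}$ of the other entries. By pairwise independence, $\nu_{k,\theta}(P_\theta)\ge1-Q_k/N_k\ge\frac12$. In each round $t$ of the phase we draw fresh independent uniform signs $\epsilon_{t,i}$, one for each position $i$ of the list, and set
  \begin{equation*}
    x_t:=\frac12-\sum_{i=1}^{Q_k}\frac{\epsilon_{t,i}}{4\nu_{k,\theta_i}(P_{\theta_i})}\one_{P_{\theta_i}}\in[0,1]^W,
  \end{equation*}
  where $\theta_i$ is the $i$-th entry. Then $\langle\nu_{\theta_i},x_t\rangle=\frac12-\frac14p_k\epsilon_{t,i}$. At the end of the phase, the list is cut into consecutive groups of $q_k$ entries, and from each group we keep the first entry with the largest sum of signs. After phase $j$ a single element $\theta^*$ remains, and we set $x_t:\equiv\frac12$ in any remaining rounds.

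  Every learner has expected cumulative loss $n/2$. The position of $\theta^*$ in the list left after phase $k$ depends only on the signs of later phases. Hence the sum of the signs of $\theta^*$ in phase $k$ is distributed as the maximum of $q_k$ independent walks of length $T$, whose mean is at least $c2^k\sqrt T$ by Proposition~\ref{prop: walks}~(iii). The expected cumulative regret against $\nu_{\theta^*}$ is thus at least
  \begin{equation*}
    c\sum_{k=j}^{m'}p_k2^k\sqrt T\ge c\,2^j\sqrt{nL}=c\,n\beta_j\sqrt L.
  \end{equation*}
  Since $\beta<2\beta_j$ and $\log(e/\beta)\le2L$, this proves (ii).
\end{proof}

For fixed confidence and $j=0$, the two theorems separate all three classes of bounds.

\begin{corollary}
  Let $\delta=1/20$ and $n\ge2$, and let $\cM^*$ be the family of Subsection~\ref{subsec: example} with $j=0$. The infimum of $\max_{\cM^*}B$ over all valid bounds, over all regret guarantees and over all marginally valid bounds $B$ is, up to universal constants,
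  \begin{equation*}
    \frac1{\sqrt n},\qquad\sqrt{\frac{\log n}n}\qquad\text{and}\qquad\frac{\log n}{\sqrt n},\qquad\text{respectively}.
  \end{equation*}
\end{corollary}

\begin{proof}
  Here $L=m+1$ is comparable to $\log n$. The lower bounds follow from Proposition~\ref{prop: levels}~(i), from the proof of Theorem~\ref{thm: online}~(ii), and from Propositions~\ref{prop: marginal} and~\ref{prop: example}. Proposition~\ref{prop: example} and McDiarmid's inequality give a valid bound that is at most $C/\sqrt n$ on $\cM^*$. Applying Theorem~\ref{thm: online}~(i) and Theorem~\ref{thm: main}~(i) and~(iii) to it yields the other two upper bounds.
\end{proof}

\begin{remark}
  Regret guarantees are known to be essentially equivalent to tail bounds for martingales \cite{RS17}, whereas Theorem~\ref{thm: online}~(i) starts from a bound for independent data only. For a fixed class of losses no such implication holds, as the example of threshold functions shows, see \cite{RST15}. It becomes possible here because a valid bound has to cover the losses built in Proposition~\ref{prop: tree}.
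\end{remark}

\section{Weakly Compact Families of Posteriors}\label{sec: compact}

So far the prior was allowed to depend on the sample size. We close by fixing a nonempty family $\cM\subseteq\cP(W)$ on an arbitrary measurable space and letting $n\to\infty$. Define
\begin{equation*}
  \omega(\cM):=\inf_\lambda\,\sup_{\nu\in\cM}\|(\nu-\lambda)_+\|,
\end{equation*}
where $\lambda$ runs over all finite nonnegative measures on $W$. This is the mass that escapes every dominating measure, and it turns out to be exactly the amount of overfitting that no sample size removes.

\begin{proposition}\label{prop: limit}
  We have $g_n(\cM)\ge\omega(\cM)$ for all $n$, and $\lim_{n\to\infty}g_n(\cM)=\omega(\cM)$.
\end{proposition}

\begin{proof}
  For every $\lambda$ we have $\langle\nu,G\rangle\le\|(\nu-\lambda)_+\|+\langle\lambda,G_+\rangle$ and $\E\langle\lambda,G_+\rangle\le\|\lambda\|/\sqrt n$. Hence $\limsup_ng_n(\cM)\le\omega(\cM)$.

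  Conversely, fix $n$, $N\ge2$ and $\eta,p\in(0,1)$. By Proposition~\ref{prop: dominate}, $\sup_\pi F_N(\pi)\ge\omega(\cM)$. Thus there are $\nu_1,\dots,\nu_N\in\cM$ and a measurable partition $A_1,\dots,A_N$ of $W$ with
  \begin{equation*}
    \frac1N\sum_{i=1}^N\nu_i(A_i)=\frac1N\|\nu_1\vee\dots\vee\nu_N\|\ge\omega(\cM)-\eta.
  \end{equation*}
  Let an observation $z$ consist of $N$ independent Bernoulli variables with mean $p$, and let $\ell(w,z):=z_i$ for $w\in A_i$. Write $G_i$ for the gap of the $i$-th coordinate, let $I$ be uniform among the maximizers of $G_i$, and set $a_N:=\E\max_iG_i\in[0,1]$. By symmetry, $I$ is uniform, $\E[G_i\mid I=i]=a_N$ and $\E[\sum_lG_l\mid I=i]=0$. Hence $\E[G_l\mid I=i]=-a_N/(N-1)$ for $l\ne i$, and
  \begin{equation*}
    g_n(\cM)\ge\E\langle\nu_I,G\rangle\ge a_N(\omega(\cM)-\eta)-\frac1{N-1}.
  \end{equation*}
  Each $G_i$ takes its largest value $p$ with probability $(1-p)^n>0$, so $a_N\to p$ as $N\to\infty$. It remains to let $p\to1$ and $\eta\to0$.
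\end{proof}

By \cite[Theorem~4.7.25]{Bog07}, $\cM$ is relatively weakly compact in the Banach space of finite signed measures if and only if its members have uniformly integrable densities with respect to some $\mu\in\cP(W)$. By the theorem of de la Vall\'ee Poussin \cite{RR91}, the latter means that the densities are bounded in the gauge norm $\|\cdot\|_\psi$ of an Orlicz space $L^\psi(\mu)$ with an $N$-function $\psi$.

\begin{corollary}
  The following statements are equivalent:
  \begin{enumerate}
    \item[(i)] $g_n(\cM)\to0$ as $n\to\infty$;
    \item[(ii)] $\cM$ is relatively weakly compact;
    \item[(iii)] there is a prior $\mu$, independent of $n$, with $\sup_{\nu\in\cM}\Delta_n(\nu\|\mu)\to0$ as $n\to\infty$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Assume (i). By Proposition~\ref{prop: limit} there are finite measures $\lambda_i\ne0$ with $\sup_\nu\|(\nu-\lambda_i)_+\|\le1/i$. For $\mu:=\sum_{i\ge1}2^{-i}\lambda_i/\|\lambda_i\|$ we get $\sup_\nu\|(\nu-\tau\mu)_+\|\to0$ as $\tau\to\infty$. By \eqref{eq: tails}, the members of $\cM$ have uniformly integrable densities with respect to $\mu$, which is (ii).

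  Assume (ii). We combine the Orlicz bound with the generalized H\"older inequality, as is done for weakly compact families in \cite[Section~3]{CP25}. Choose $\mu$ and $\psi$ with $K:=\sup_{\nu\in\cM}\|\d\nu/\d\mu\|_\psi<\infty$, and let $\varphi$ be the complementary $N$-function. The set $A:=\{\d\nu/\d\mu>n\}$ has $\mu(A)\le1/n$, so $\nu(A)\le2K\|\one_A\|_\varphi\le2K/\varphi^{-1}(n)$. Thus
  \begin{equation*}
    \sup_{\nu\in\cM}\Delta_n(\nu\|\mu)\le\sqrt{\frac{\log(e+n)}n}+\frac{2K}{\varphi^{-1}(n)}\longrightarrow0,
  \end{equation*}
  which is (iii).

  Finally, taking expectations in Proposition~\ref{prop: change} gives $g_n(\cM)\le\sup_{\nu\in\cM}\Delta_n(\nu\|\mu)+C/\sqrt n$, so (iii) implies (i).
\end{proof}

\appendix
\section{Essentials on Random Walks}\label{sec: appendix}

The following lower bounds are standard. We prove them in the form used above. Let $S_t$ be a sum of $t$ independent uniform signs, and let $M_{t,q}$ be the maximum of $q$ independent copies of $S_t$.

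\begin{proposition}\label{prop: walks}
  Let $1\le r\le t$ be integers.
  \begin{enumerate}
    \item[(i)] $\PP\big(S_t\ge\sqrt{rt/8}\big)\ge16^{-r}$.
    \item[(ii)] If $q\ge16^r$, then $\E M_{t,q}\ge\sqrt{rt}/5$.
    \item[(iii)] If $q\ge2$, then $\E M_{t,q}\ge c\sqrt{t\,(t\wedge\log q)}$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) Since $\E S_s^4\le3s^2$, the Paley--Zygmund inequality gives $\PP(S_s^2\ge s/4)\ge3/16$, and so $\PP(S_s\ge\sqrt s/2)\ge1/16$ by symmetry. Split the $t$ signs into $r$ blocks of length at least $t/(2r)$ and apply this estimate to each block.

  (ii) By (i), $M_{t,q}\ge\sqrt{rt/8}$ with probability at least $1-e^{-1}$. The maximum is negative only if all copies are, so $\E(M_{t,q})_-\le2^{1-q}\,\E(S_t)_-\le2^{-15}\sqrt t$. The claim follows from $(1-e^{-1})/\sqrt8-2^{-15}\ge1/5$.

  (iii) For $q\ge16$ use (ii) with $r=t\wedge\lfloor\log_{16}q\rfloor$. For $2\le q<16$, part~(i) gives $\E M_{t,q}\ge\E M_{t,2}=\E(S_{2t})_+\ge\sqrt t/32$.
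\end{proof}

\end{document}
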